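# The Quadratic Cost of Derandomizing Monotone Formulae and of Learning Them with Monotone Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic monotone formula of size $s$ on $n$ variables can be replaced by a deterministic monotone formula of size $O(sn^2)$. We show that the factor $n^2$ is necessary up to polylogarithmic factors, however the new monotone formula is built. For every fixed $c\ge 2$ there is a total monotone function that has bounded-error probabilistic monotone formulae of size $\tilde O(n^c)$ and requires monotone formulae of size $\tilde\Omega(n^{c+2})$.

We apply this to learning monotone formulae of size $s=n^c$, for fixed $c>2$, with $q$ membership and equivalence queries, where $s^2\le q\le 2^n$. If the hypotheses are monotone formulae, then size $s(n/\log q)^2$ is necessary and sufficient, up to factors polylogarithmic in $n$. The proofs rest on a new inequality in which the length–width bound of Moore and Shannon and the rank bound of Razborov multiply.

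## 1 Introduction

In Angluin's model of exact learning [2], an algorithm identifies an unknown concept on $\{0,1\}^n$ by asking membership and equivalence queries. Kannan [11] studied how large the hypotheses must be if polynomially many queries are to suffice. He showed that, for any class of $2^{\mathrm{poly}(n)}$ concepts, an AND/OR formula over $O((n/\log n)^2)$ concepts is enough. He also showed that this is optimal for a randomly constructed class.

That class has no short description, and the hypotheses may use its concepts only as black boxes. Kannan therefore asked whether particular classes admit smaller hypotheses. For Boolean circuits, with circuits as hypotheses, a blow-up of $O(n/\log n)$ suffices [5]. The natural test for the quadratic bound is the class of monotone formulae, since an AND/OR formula over monotone formulae is again one. Here a hypothesis need not be assembled from candidate concepts at all.

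Behind this lies a question about randomness. When no membership query is informative, a random surviving concept is a probabilistic formula for the majority vote, and the learner needs a deterministic formula for the same function. Let $L(f)$ be the monotone formula size of $f$, and let $R(f)$ be its bounded-error probabilistic monotone formula size. Amplification [14, 20] and Adleman's union bound [1] give

$$L(f)=O\big(n^2R(f)\big).$$

Boppana [4] proved that monotone amplifiers must have quadratic size, and Dubiner and Zwick [8] proved the same for read-once amplifiers with negations. These results limit one method of removing randomness. They leave open whether any total function has a quadratic gap. The separations for total functions that we know of in the literature are logarithmic. The standard example is the threshold-2 function, for which $R=O(n)$ and $L=\Omega(n\log n)$ [12].

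Our results are as follows. The tilde hides factors polylogarithmic in $n$.

1. For every fixed $c\ge2$ there is a total monotone function $f$ with $R(f)=\tilde\Theta(n^c)$ and $L(f)=\tilde\Theta(n^{c+2})$. For this function, randomness also saves $2\log n-O(\log\log n)$ in monotone depth (Theorem 2 and Corollary 2).

2. Fix $c>2$, let $s=\lfloor n^c\rfloor$, and let $s^2\le q\le2^n$. To learn monotone formulae of size $s$ with $q$ membership and equivalence queries, using monotone formulae as hypotheses, hypothesis size $\tilde\Theta(s(n/\log q)^2)$ is necessary and sufficient (Theorem 3). So for this class Kannan's bound cannot be improved by more than a polylogarithmic factor.

3. Suppose the rank method gives a lower bound $\mu$ for separating a set of 1-inputs from a set of 0-inputs. Then a monotone formula that still separates them when fewer than $w$ bits of a 1-input, or fewer than $\ell$ bits of a 0-input, are changed has size at least $\ell w\mu$ (Theorem 1).

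The third result joins two classical techniques, and neither suffices alone.

- The length–width bound [14], of which Kannan's technique is a probabilistic form, is at most the square of the number of relevant variables. Since $R(f)$ is at least a third of that number, it can show only a linear gap.
- The rank method [17] can give exponential bounds [16], but it also bounds monotone span programs [9]. For these, a majority of $O(n)$ copies costs only a factor $O(n\log n)$ [21], so the rank method can show only a nearly linear gap.

We combine the two by keeping a separate width for each row of Razborov's matrix and a separate length for each column. We then apply the Lovász extension [13] of the rank function to rows and columns at once.

A second difficulty is that sampling helps only on inputs that have a gap, whereas a membership query can probe any input. We need a total function. Choosing a threshold at random to stay clear of borderline values is a familiar device [19], but here the choice must be both deterministic and monotone. Section 5.2 gives such a choice.

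There is related work in three directions. Monotone composition theorems are known for inner functions obtained by lifting [7]. Our inner function is an approximate majority, which is trivial for probabilistic formulae. Lower bounds on hypothesis size are known for DNF [18]. The hardness results of [6] for learning monotone formulae concern running time and are conditional, while ours concern queries and are unconditional.

## 2 General Framework

### 2.1 The Model

A *monotone formula* is a binary tree of AND and OR gates whose leaves are variables or constants. Its *size* is its number of leaves, so a formula of depth $d$ has size at most $2^d$. If a formula computes a non-constant function, its constants can be removed without adding leaves. Logarithms are to base 2, and $|y|$ is the number of ones in the string $y$.

An *$\varepsilon$-error probabilistic formula* for $f:\{0,1\}^n\to\{0,1\}$ is a random monotone formula $F$ such that $\Pr[F(x)\ne f(x)]\le\varepsilon$ for every $x\in\{0,1\}^n$. Its size and depth are the largest that occur in its support. Let $R_\varepsilon(f)$ be the least possible size, and let $R(f)=R_{1/3}(f)$.

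Let $C_{n,s}$ be the class of functions on $n$ variables that have monotone formulae of size at most $s$. A *membership query* asks for the value of the target at a point. An *equivalence query* submits a hypothesis, and the teacher either confirms it or returns a point where it differs from the target. The algorithm must output the target whichever counterexamples are chosen. Its running time is not restricted.

Let $H(n,s,q)$ be the least $H\ge s$ such that $C_{n,s}$ can be learned with at most $q$ queries in all, each hypothesis being a monotone formula of size at most $H$.

### 2.2 Amplification

We use Valiant's theorem [20] that every threshold function of $h$ variables has a monotone formula of depth $5.3\log h+O(1)$. The next two lemmas are standard [14, 20].

**Lemma 1** *For each $d\ge0$ there is a monotone formula of depth $2d$ on $4^d$ inputs, each read once, with the following property. If its inputs are independent and each differs from a fixed bit $\beta$ with probability at most $\eta$, then its output differs from $\beta$ with probability at most $\frac14(4\eta)^{2^d}$.*

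**Proof:** The formula $(y_1\vee y_2)\wedge(y_3\vee y_4)$ errs with probability at most $4\eta^2$ if $\beta=0$, and at most $2\eta^2$ if $\beta=1$. Iterate it $d$ times. ∎

**Lemma 2** *Let $0\le\theta<\theta+\Delta\le m$ and $t\ge1$. There is a random monotone formula $G$ on $m$ variables, of depth $2\log t+O(\log(2m/\Delta))$, such that*

$$\Pr[G(y)=1]\le2^{-t}\ \text{ if } |y|\le\theta,\qquad \Pr[G(y)=0]\le2^{-t}\ \text{ if } |y|\ge\theta+\Delta .$$

*In particular, some fixed monotone formula of depth $2\log m+O(\log(2m/\Delta))$ is 0 whenever $|y|\le\theta$ and is 1 whenever $|y|\ge\theta+\Delta$.*

**Proof:** Sample $h=\lceil8m^2/\Delta^2\rceil$ variables independently and uniformly. Use Valiant's formula to test whether at least $h(\theta+\Delta/2)/m$ of them are 1. By Chebyshev's inequality, the test errs on an input of either kind with probability at most $m^2/(h\Delta^2)\le1/8$. Now apply Lemma 1, with $d=\lceil\log t\rceil$, to independent copies of the test. For the last claim, take $t=m+1$ and a union bound over $y$. ∎

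## 3 Learning Monotone Formulae

This section records the upper bounds. They are those of Kannan [11], with the error parameter left free.

**Proposition 1** *If $2^{-n}\le\varepsilon\le1/8$, then*

$$L(f)=O\Big(R_\varepsilon(f)\,\big(n/\log(1/\varepsilon)\big)^2\Big).$$

*In particular, $L(f)=O(n^2R(f))$.*

**Proof:** Let $d$ be least such that $2^d\ge3n/\log(1/\varepsilon)$. Apply Lemma 1 to independent copies of the probabilistic formula. Since $4\varepsilon\le\varepsilon^{1/3}$, the error on each input is at most $2^{-n}/4$. Some outcome is therefore correct on all inputs. For the second claim, first reduce the error from $1/3$ to $1/8$ by a majority of constant size. ∎

**Proposition 2** *If $n$ is large, $s\ge n$ and $s^2\le q\le2^n$, then $H(n,s,q)=O(s(n/\log q)^2)$.*

**Proof:** Put $\varepsilon=q^{-1/3}$, and keep the set of concepts consistent with the answers so far. If at some point each of the two values is taken by more than an $\varepsilon$ fraction of these concepts, ask a membership query there.

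Otherwise, a uniformly random surviving concept is an $\varepsilon$-error probabilistic formula for the majority vote. By Proposition 1, the vote has a monotone formula of size $O(s(n/\log q)^2)$. Submit this formula as an equivalence query.

Each query either identifies the target or removes at least an $\varepsilon$ fraction of the survivors. Since $\log|C_{n,s}|=O(s\log n)$, the number of queries is $O(q^{1/3}s\log n)$, which is at most $q$. ∎

## 4 A Lower Bound Technique

Let $A$ and $B$ be sets of inputs. Let $M$ be a matrix over any field, with rows indexed by $A$ and columns indexed by $B$. For a variable $v$, let $M_v$ be the submatrix formed by the rows $a$ with $a_v=1$ and the columns $b$ with $b_v=0$. An empty matrix has rank 0. Give each variable $v$ a positive integer *cost* $\kappa(v)$.

**Theorem 1** *Let $f$ be a non-constant monotone function, and let $\ell,w$ be positive integers. Suppose that*

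- *$f$ is 1 on every input obtained from some $a\in A$ by changing variables of total cost less than $w$, and*
- *$f$ is 0 on every input obtained from some $b\in B$ by changing variables of total cost less than $\ell$.*

*If a monotone formula for $f$ has $n_v$ leaves labelled $v$, then*

$$\sum_v n_v\,\kappa(v)^2\operatorname{rank}M_v\ \ge\ \ell\,w\operatorname{rank}M .$$

With unit costs and $\ell=w=1$, this is Razborov's bound. With unit costs, $A=\{1^n\}$, $B=\{0^n\}$ and $M=(1)$, it is the length–width bound for formulae.

For $A'\subseteq A$ and $B'\subseteq B$, let $\rho(A',B')$ be the rank of the corresponding submatrix of $M$. For non-negative integer-valued functions $\alpha$ on $A$ and $\beta$ on $B$, define

$$\Phi(\alpha,\beta)=\sum_{i\ge1}\sum_{j\ge1}\rho\big(\{a:\alpha(a)\ge i\},\ \{b:\beta(b)\ge j\}\big).$$

The next lemma is the convexity of the Lovász extension [13], used in one argument at a time. We include its proof.

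**Lemma 3** *$\Phi$ is non-decreasing in each argument, and*

$$\Phi(\alpha+\alpha',\beta)\le\Phi(\alpha,\beta)+\Phi(\alpha',\beta),\qquad \Phi(\alpha,\beta+\beta')\le\Phi(\alpha,\beta)+\Phi(\alpha,\beta').$$

**Proof:** The first claim holds because adding rows or columns cannot lower the rank.

Fix $B'\subseteq B$ and write $\rho(X)$ for $\rho(X,B')$. This is the dimension of the span of a set of vectors, so

$$\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y).$$

List the non-empty level sets $\{\alpha\ge i\}$ and $\{\alpha'\ge i\}$, for $i\ge1$, with repetitions. Each $a$ lies in exactly $\alpha(a)+\alpha'(a)$ members of the list.

While the list contains two incomparable sets, replace them by their union and their intersection. This keeps the number of members that contain each $a$, and it does not increase $\sum\rho(X)$. It strictly increases $\sum|X|^2$, so the process stops.

The final list is a chain $X_1\supseteq X_2\supseteq\cdots$, and necessarily $X_i=\{\alpha+\alpha'\ge i\}$. Hence

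$$\sum_i\rho(\{\alpha+\alpha'\ge i\})\le\sum_i\rho(\{\alpha\ge i\})+\sum_i\rho(\{\alpha'\ge i\}).$$

Summing over $B'=\{\beta\ge j\}$, for $j\ge1$, gives the first inequality. The second follows by transposing $M$. ∎

**Proof of Theorem 1:** We may assume that the formula contains no constants. Every subformula $g$ then has $g(0^n)=0$ and $g(1^n)=1$, so the following numbers are finite.

- For $a\in A$, let $w_g(a)$ be the least cost of a set of ones of $a$ whose change to 0 makes $g$ equal to 0.
- For $b\in B$, let $\ell_g(b)$ be the least cost of a set of zeros of $b$ whose change to 1 makes $g$ equal to 1.

The empty set is allowed in both cases. Put $\Phi(g)=\Phi(w_g,\ell_g)$.

Consider a gate $g\vee h$. Suppose one set of changes makes $g$ zero and another makes $h$ zero. By monotonicity their union makes both zero, so $w_{g\vee h}\le w_g+w_h$. Also $\ell_{g\vee h}=\min(\ell_g,\ell_h)$. Lemma 3 gives

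$$\Phi(g\vee h)\le\Phi(w_g,\ell_{g\vee h})+\Phi(w_h,\ell_{g\vee h})\le\Phi(g)+\Phi(h).$$

At a gate $g\wedge h$ we have $w_{g\wedge h}=\min(w_g,w_h)$ and $\ell_{g\wedge h}\le\ell_g+\ell_h$. The same conclusion follows.

At a leaf labelled $v$ we have $w_v(a)=\kappa(v)a_v$ and $\ell_v(b)=\kappa(v)(1-b_v)$. Thus $\Phi(v)=\kappa(v)^2\operatorname{rank}M_v$.

At the root, $w_f\ge w$ on all of $A$ and $\ell_f\ge\ell$ on all of $B$. Thus $\Phi(f)\ge\ell w\operatorname{rank}M$. Since $\Phi(f)$ is at most the sum of $\Phi$ over the leaves, the theorem follows. ∎

As a first consequence we get a composition theorem. Write $T\circ g$ for $T$ applied to copies of $g$ on disjoint blocks of variables.

**Corollary 1** *Let $T$ be monotone, and let $M$ be a non-zero matrix indexed by 1-inputs and 0-inputs of $T$. Let $g$ be a non-constant monotone function whose minterms have size at least $\ell$ and whose maxterms have size at least $w$. Then*

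$$L(T\circ g)\ \ge\ \ell\,w\cdot\frac{\operatorname{rank}M}{\max_v\operatorname{rank}M_v}.$$

**Proof:** In every row and column index, replace each bit by a block of copies of that bit. Apply Theorem 1 with unit costs. ∎

## 5 Lower Bounds on the Cost of Derandomization

**Theorem 2** *Fix $c\ge1$. For all large $n$ and every $\sigma$ with $1\le\sigma\le n^c$, there is a monotone function $f:\{0,1\}^n\to\{0,1\}$ with the following properties.*

*(a) $L(f)=\Omega(\sigma n^2/\log^2n)$.*

*(b) For every $0<\varepsilon\le1/3$, the function $f$ has an $\varepsilon$-error probabilistic formula of depth*

$$\log\big(n^2+\sigma\log^2(1/\varepsilon)\big)+O(\log\log n).$$

*Hence $R_\varepsilon(f)\le\big(n^2+\sigma\log^2(1/\varepsilon)\big)\log^{O(1)}n$.*

*The implied constants depend only on $c$.*

We start from a function whose rank bound is carried entirely by $O(\log n)$ of its variables. We replace each of these variables by a long block of bits, and define the result on all inputs in such a way that the blocks can be read by sampling.

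### 5.1 The Outer Function

This part is Razborov's disjointness construction [17], used with sets of constant size.

Put $r=\lfloor c\rfloor+1$. Let $N\ge0$ be the largest integer for which $[N]$ has at most $\sigma$ subsets of size at most $r$, and let $\mathcal S$ be the family of these subsets. Adding a point to the ground set at most doubles their number, so

$$\sigma/2<|\mathcal S|\le\sigma .$$

Since $r>c$, we have $N\le n/2$ for large $n$.

Put $k=\lceil2r4^r\ln(n+1)\rceil=O(\log n)$. There are sets $U_1,\dots,U_k\subseteq[N]$ such that

$$\text{for all disjoint }S,S'\in\mathcal S\text{ there is an } i \text{ with } S\subseteq U_i\text{ and }S'\cap U_i=\emptyset. \tag{1}$$

Indeed, a uniformly random set serves a given pair with probability at least $4^{-r}$. There are at most $(n+1)^{2r}$ pairs, and $(n+1)^{2r}(1-4^{-r})^k<1$.

For $u\in\{0,1\}^N$ and $z\in\{0,1\}^k$, define

$$T(u,z)=\bigvee_{S\in\mathcal S}\Big(\bigwedge_{p\in S}u_p\ \wedge\bigwedge_{i:\,S\subseteq U_i}z_i\Big).$$

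Written with balanced trees, this formula has depth $\log\sigma+O(\log k)$.

For each $S\in\mathcal S$ define two inputs.

- In $a^S$, set $u_p=1$ exactly when $p\in S$, and set $z_i=1$ exactly when $S\subseteq U_i$.
- In $b^S$, set $u_p=0$ exactly when $p\in S$, and set $z_i=0$ exactly when $S\cap U_i=\emptyset$.

Let $M$ be the real matrix whose entry in row $a^S$ and column $b^{S'}$ is 1 if $S\cap S'=\emptyset$, and is 0 otherwise.

**Lemma 4** *We have $T(a^S)=1$ and $T(b^S)=0$ for all $S\in\mathcal S$. Moreover, $\operatorname{rank}M=|\mathcal S|$, each $M_{u_p}$ has rank 0, and each $M_{z_i}$ has rank at most 1.*

**Proof:** The input $a^S$ satisfies the term of $S$. On the input $b^{S'}$, the term of $S$ fails at some $u_p$ if $S$ meets $S'$. Otherwise it fails at some $z_i$, by (1).

By inclusion–exclusion, the entry of $M$ at $(S,S')$ equals $\sum_{W\subseteq S\cap S'}(-1)^{|W|}$. So $M=ZDZ^{\mathsf T}$, where $Z_{S,W}=1$ if $W\subseteq S$ and $Z_{S,W}=0$ otherwise, and $D$ is diagonal with entries $\pm1$. If $\mathcal S$ is ordered by size, $Z$ is triangular with ones on the diagonal. Hence $M$ is non-singular.

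Every entry of $M_{u_p}$ has $p\in S\cap S'$, so it is 0. Every entry of $M_{z_i}$ has $S\subseteq U_i$ and $S'\cap U_i=\emptyset$, so it is 1. ∎

### 5.2 A Monotone Choice of Threshold

Put

$$\Delta=\Big\lfloor\frac{n}{6k(2k+3)}\Big\rfloor,\qquad m=3(2k+3)\Delta .$$

Then $km\le n/2$, $m=\Omega(n/\log n)$ and $m/\Delta=O(k)$. The variables of $f$ are $u$ and $k$ blocks $x=(x^1,\dots,x^k)$ of $m$ bits each. Unused variables bring the total to $n$.

For $0\le j\le k+1$, let $\theta_j=m/3+2j\Delta$. By Lemma 2, fix monotone formulae $E_j$ on $m$ bits, of depth $2\log m+O(\log k)$, such that

$$E_j(y)=0\ \text{ if }|y|\le\theta_j,\qquad E_j(y)=1\ \text{ if }|y|\ge\theta_j+\Delta. \tag{2}$$

These conditions imply $E_0\ge E_1\ge\dots\ge E_{k+1}$. Since $\theta_{k+1}+\Delta=2m/3$, every $E_j$ is 0 on weights at most $m/3$ and is 1 on weights at least $2m/3$.

Let

$$e_j(x)=\big(E_j(x^1),\dots,E_j(x^k)\big).$$

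For $1\le j\le k+1$, let $V_j(x)=1$ if $e_j(x)$ has fewer than $j$ zeros, and let $V_j(x)=0$ otherwise. Each $V_j$ is monotone, and $V_{k+1}$ is identically 1. Define

$$f(u,x)=\bigvee_{j=1}^{k+1}\Big(V_j(x)\wedge T\big(u,e_j(x)\big)\Big). \tag{3}$$

This is a total monotone function. The next lemma shows that its value survives an inexact reading of the arguments of $T$.

**Lemma 5** *Fix any input $(u,x)$. For $1\le j\le k+1$, let $\tilde e_j\in\{0,1\}^k$ satisfy $e_j(x)\le\tilde e_j\le e_{j-1}(x)$ in every coordinate. Then*

$$\bigvee_{j=1}^{k+1}\Big(V_j(x)\wedge T(u,\tilde e_j)\Big)=f(u,x).$$

**Proof:** Write $e_j$ for $e_j(x)$, and let $J$ be the least $j\ge1$ with $V_j(x)=1$. Then $e_J$ has at most $J-1$ zeros. Also $e_{J-1}$ has at least $J-1$ zeros: this is trivial if $J=1$, and otherwise it follows from the minimality of $J$. Since $e_J\le e_{J-1}$, the two vectors are equal. Therefore $\tilde e_J=e_J$.

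The terms with $j<J$ vanish. For $j>J$ we have $\tilde e_j\le e_{j-1}\le e_J$, so $T(u,\tilde e_j)\le T(u,e_J)$. The left side is thus $T(u,e_J)$ for every permitted choice of the $\tilde e_j$. One permitted choice is $\tilde e_j=e_j$, which gives (3). ∎

### 5.3 Proof of Theorem 2

**Part (a).** Suppose every block has weight at most $m/3$ or at least $2m/3$. Then all the vectors $e_j(x)$ equal the vector $z$ that marks the heavy blocks, and $f(u,x)=T(u,z)$.

Turn $a^S$ and $b^S$ into inputs of $f$ by replacing each bit $z_i$ by $m$ copies of itself. Give each block variable cost 1 and each $u_p$ cost $m$. We ignore the unused variables, which can be fixed to 0.

A change of total cost less than $m/3$ leaves $u$ alone and alters fewer than $m/3$ bits of each block. It therefore does not change the value of $f$ on these inputs. So Theorem 1 applies with $\ell=w=m/3$.

By Lemma 4, a leaf labelled $u_p$ contributes 0 to the sum in Theorem 1. A leaf labelled by a variable of block $i$ contributes $\operatorname{rank}M_{z_i}\le1$. Hence

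$$L(f)\ge(m/3)^2\,|\mathcal S|=\Omega(\sigma n^2/\log^2n).$$

**Part (b).** Put $t=\log(k(k+1)/\varepsilon)$. For $1\le j\le k+1$, let $G_j$ be the random formula of Lemma 2 that separates weights at most $\theta_j-\Delta$ from weights at least $\theta_j$, with error $2^{-t}$. Its depth is

$$2\log t+O(\log k)=2\log\log(1/\varepsilon)+O(\log k).$$

By (2), $E_j(y)=1$ implies $|y|>\theta_j$. Likewise, $E_{j-1}(y)=0$ implies $|y|<\theta_{j-1}+\Delta=\theta_j-\Delta$. So for every $y\in\{0,1\}^m$,

$$\Pr\big[E_j(y)\le G_j(y)\le E_{j-1}(y)\big]\ge1-2^{-t}. \tag{4}$$

Draw each $G_j$ once, and form

$$F(u,x)=\bigvee_{j=1}^{k+1}\Big(V_j(x)\wedge T\big(u,G_j(x^1),\dots,G_j(x^k)\big)\Big).$$

Fix an input. With probability at least $1-k(k+1)2^{-t}=1-\varepsilon$, the event in (4) holds for every $j$ and every block. In that case $F(u,x)=f(u,x)$, by Lemma 5.

It remains to bound the depth. Each $V_j$ is a threshold function of $k$ copies of $E_j$, so it has depth $2\log m+O(\log k)$. Each copy of $T$, with $G_j$ substituted, has depth $\log\sigma+2\log\log(1/\varepsilon)+O(\log k)$. The gates above them add $O(\log k)=O(\log\log n)$. This gives the stated depth. ∎

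### 5.4 Consequences

Define $R^+(f)$ like $R(f)$, with the added requirement that no formula in the support accepts a 0-input of $f$. The next corollary shows that each of the two kinds of error saves a factor of about $n$.

**Corollary 2** *For every fixed $c\ge2$ there are total monotone functions $f$ on $n$ variables with*

$$R(f)=\tilde\Theta(n^c),\qquad R^+(f)=\tilde\Theta(n^{c+1}),\qquad L(f)=\tilde\Theta(n^{c+2}).$$

*They have bounded-error probabilistic monotone formulae of depth $c\log n+O(\log\log n)$. Every monotone formula for them has depth at least $(c+2)\log n-O(\log\log n)$.*

**Proof:** Take $\sigma=n^c$ in Theorem 2. This gives $R(f)=\tilde O(n^c)$, $L(f)=\tilde\Omega(n^{c+2})$ and the two depth bounds. The other size bounds follow from two inequalities that hold for every monotone $f$:

$$L(f)\le nR^+(f),\qquad R^+(f)=O(n\log^2n)\,R(f).$$

For the first, the OR of $n$ independent one-sided formulae errs on each input with probability at most $3^{-n}$. Some outcome is therefore correct everywhere.

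For the second, use a constant-size majority and Lemma 1 to reduce the error to $1/(10n)$. This multiplies the size by $O(\log^2n)$. The AND of $n$ independent copies rejects a given 1-input with probability at most $1/10$. It accepts some 0-input with probability at most $2^n(10n)^{-n}\le1/5$, and in that event we replace it by the constant 0. The resulting error is one-sided and at most $3/10$. ∎

For $c\ge5.3$ these functions can be made computable in polynomial time. Let each $E_j$ be an exact threshold function, computed by Valiant's formula. This replaces the term $n^2$ in Theorem 2(b) by $n^{5.3}$. For the sets in (1), use the $(N,2r)$-universal sets of [15]. For fixed $r$, these are $O(\log N)$ sets, constructible in polynomial time, that cut out every subset of every $2r$ points.

## 6 Lower Bounds on Size of Monotone Hypotheses

The step from Theorem 2 to learning is the usual adversary argument, as in [3, 10, 11].

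**Theorem 3** *Fix $c>2$. Let $n$ be large, let $s=\lfloor n^c\rfloor$, and let $s^2\le q\le2^n$. Then*

$$\frac{s}{\log^{O(1)}n}\Big(\frac n{\log q}\Big)^2\ \le\ H(n,s,q)\ \le\ O\Big(s\Big(\frac n{\log q}\Big)^2\Big).$$

*The lower bound also holds for randomized algorithms that succeed with probability at least $2/3$.*

**Proof:** The upper bound is Proposition 2.

For the lower bound, let $\Lambda=\log^{O(1)}n$ be the factor in Theorem 2(b), and put

$$\varepsilon=\frac1{3(q+1)},\qquad \sigma=\frac{s}{2\Lambda\log^2(1/\varepsilon)}.$$

Since $c>2$ and $\log(1/\varepsilon)\le n+3$, we have $1\le\sigma\le n^c$ and $\Lambda n^2\le s/2$ for large $n$. The function $f$ of Theorem 2 then satisfies

$$R_\varepsilon(f)\le s,\qquad L(f)\ge\frac{s}{\log^{O(1)}n}\Big(\frac n{\log q}\Big)^2 .$$

Suppose an algorithm uses hypotheses of size at most $H$, where $s\le H<L(f)$. For every monotone formula $h$ of size at most $H$, fix a point $x_h$ with $h(x_h)\ne f(x_h)$. We may assume that the final output lies in $C_{n,s}$, since otherwise it is wrong. So the output has such a point too.

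Fix the algorithm's coins and simulate it for at most $q$ queries. Answer a membership query at $x$ by $f(x)$, and answer an equivalence query $h$ by the counterexample $x_h$. Let $X$ consist of the points that occur in these queries and answers, together with the point assigned to the final output, if there is one. Then $|X|\le q+1$.

Now draw the target $F\in C_{n,s}$ from the $\varepsilon$-error probabilistic formula for $f$. Let the teacher answer truthfully for $F$, and let it return $x_h$ whenever that point is a valid counterexample to $h$.

With probability at least $1-(q+1)\varepsilon=2/3$, the target agrees with $f$ on all of $X$. In that case the real run coincides with the simulated run, and the algorithm does not output $F$ within $q$ queries. Averaging over the coins shows that on some fixed target the algorithm succeeds with probability at most $1/3$. Hence a successful algorithm needs $H\ge L(f)$. ∎

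## 7 Conclusions and Open Problems

For monotone formulae, amplification followed by a union bound is an optimal way to remove randomness in the worst case, up to polylogarithmic factors. To the same accuracy, Kannan's generic algorithm uses the smallest possible monotone hypotheses. The length–width argument is limited to $n^2$ on its own, but it can be multiplied by any bound that the rank method gives.

Three questions remain open.

1. Theorem 1 uses monotonicity when it takes the union of two sets of changes. We do not know whether the quadratic factor is still needed when the deterministic formula, or the hypothesis, may contain negations.

2. Since $R(f)$ is at least a third of the number of relevant variables, Proposition 1 gives $L(f)=O(R(f)^3)$. Corollary 2 with $c=2$ gives $L(f)=\tilde\Omega(R(f)^2)$. The best exponent therefore lies between 2 and 3.

3. Both the length–width bound and the rank bound hold for monotone undirected contact networks. We do not know whether their product does, even up to logarithmic factors.
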